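# A direct proof that optimal signal models with two dependencies per position are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brejová, Brown, and Vinař expressed the choice of a DNA signal model as a minimum spanning directed hypertree problem, and showed that this problem is NP-hard even when every tail has at most two nodes. Their proof passes through a degree-bounded version of feedback arc set. We give a single reduction from unrestricted vertex cover, which adds one chain of nodes to the vertex set. One direction is checked by writing down an ordering, and the other by writing down a cycle. The weights in that theorem are arbitrary numbers rather than entropies. By a separate argument, we also prove that for every fixed order $k\ge 2$ it is NP-hard to find the maximum likelihood model of an explicitly listed training set, even over two letters.

## 1 Introduction

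The positions of a DNA signal, such as a splice site, are often correlated even when they are not adjacent. The higher order trees of Brejová, Brown, and Vinař [1] capture this by letting each position depend on up to $k$ others, provided that the dependencies contain no cycle. For $k=1$, the best model can be found with a spanning tree algorithm [3]. For larger $k$, one needs a minimum spanning directed hypertree, and the main theorem of [1] says that finding one is NP-hard already for $k=2$.

That proof has two stages. Karp's reduction from vertex cover to feedback arc set [9] is first modified to produce graphs of indegree at most two; this modification is left to the reader. The resulting graphs are then encoded as hypergraphs. Chickering's proof for Bayesian networks [2], and its short form given by Ordyniak and Szeider [11], also start from a degree-bounded feedback arc set problem. In each case, the bound on the number of dependencies rests on a degree bound that has to be established first.

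Here, we show that the intermediate problem is unnecessary. We check the edges of an arbitrary graph one at a time, along a chain. Each link depends on the previous link and on one endpoint of its edge, so two dependencies suffice whatever the degrees are. The only hardness result we use is the NP-completeness of vertex cover.

Section 2 gives the definitions. The new proof is that of Theorem 2 in Section 3, and it can be read on its own. Section 4 is a supplement, which proves hardness when the weights must come from a training set.

## 2 Models and hypertrees

A *directed hyperedge* $(T,h)$ consists of a set of nodes $T$, its *tail*, and a node $h\notin T$, its *head*. The tail may be empty. A hypergraph has *order* $k$ if all its tails have at most $k$ nodes. The *complete* hypergraph of order $k$ contains all such hyperedges.

A *spanning directed hypertree* selects, for each node $h$, exactly one hyperedge $(T,h)$, so that the arcs $x\to h$ with $x\in T$ form an acyclic graph. Equivalently, the nodes can be ordered so that every selected tail precedes its head. The weight of the hypertree is the sum of the weights of its hyperedges.

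A *signal model of order $k$* has two parts. Its *topology* $M$ is a spanning directed hypertree in the complete hypergraph of order $k$ on the signal positions. Its parameters are conditional probability tables $r_h$, one for each position. Writing $S_T$ for the letters of a string $S$ at the positions in $T$, the model generates $S$ with probability

$$\Pr(S)=\prod_{(T,h)\in M} r_h(S_h\mid S_T).$$

A *training set* is a list of strings $S^{(1)},\dots,S^{(\ell)}$, possibly with repetitions, and its likelihood is $\prod_j \Pr(S^{(j)})$. Let $X$ be a uniformly random entry of this list. For a set of positions $P$, we write $H(P)$ for the entropy of $X_P$ in bits.

## 3 Hardness of choosing the best hypertree

**From likelihood to weights.** We first recall why hypertrees are the right objects to optimize. This is Theorem 1 of [1]. We include the standard argument for use in Section 4.

**Theorem 1.** *Give each hyperedge the weight $w(T,h)=H(T\cup\{h\})-H(T)$. The maximum likelihood topologies of order $k$ are exactly the minimum spanning directed hypertrees of the complete hypergraph of order $k$.*

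*Proof.* For a model with topology $M$,

$$-\frac1\ell\log\prod_j\Pr(S^{(j)})=\sum_{(T,h)\in M}\mathbb E\,[-\log r_h(X_h\mid X_T)].$$

By Gibbs' inequality, for a fixed distribution $p$ the sum $-\sum_x p(x)\log r(x)$ is minimized over distributions $r$ at $r=p$. Applying this for each value of $X_T$ shows that the least value of the term for $(T,h)$ is the conditional entropy of $X_h$ given $X_T$, which is $w(T,h)$. The tables are chosen independently, so the best likelihood for $M$ is $2^{-\ell\, w(M)}$. □

**The reduction.** A *vertex cover* of a graph is a set of vertices that meets every edge. Given a graph $G=(V,E)$ and an integer $b\le |V|$, it is NP-complete to decide whether $G$ has a vertex cover of size at most $b$ [9]. From this we obtain Theorem 2 of [1].

**Theorem 2.** *Given a hypergraph of order 2 with nonnegative integer weights and an integer $b$, it is NP-complete to decide whether there is a spanning directed hypertree of weight at most $b$. The same holds for complete hypergraphs of any fixed order $k\ge2$. In particular, finding a minimum spanning directed hypertree is NP-hard in these cases.*

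*Proof.* Weight and acyclicity can be checked in polynomial time, so the problem is in NP. Let $G$ have vertex set $V$ and edges $e_1,\dots,e_m$. Our nodes are the elements of $V$ and new nodes $c_0,\dots,c_m$. The hyperedges are:

- $(\emptyset,c_0)$, of weight 0;
- $(\{c_{i-1},v\},c_i)$, of weight 0, for $1\le i\le m$ and $v\in e_i$;
- $(\{c_m\},v)$, of weight 0, and $(\emptyset,v)$, of weight 1, for $v\in V$.

If $C$ is a vertex cover, order the nodes as

$$C,\quad c_0,c_1,\dots,c_m,\quad V\setminus C .$$

Every node outside $C$ is the head of a hyperedge of weight 0 whose tail comes earlier. Adding $(\emptyset,v)$ for $v\in C$ gives a spanning hypertree of weight $|C|$.

Conversely, take a spanning hypertree, and let $C$ be the set of $v\in V$ for which it selects $(\emptyset,v)$. Its weight is $|C|$. For each $i\ge1$, the tail selected for $c_i$ contains some $v\in e_i$. This $v$ lies in $C$, since otherwise we would have the cycle

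$$v\to c_i\to\cdots\to c_m\to v .$$

Hence $C$ is a vertex cover.

Thus a hypertree of weight at most $b$ exists exactly when a cover of size at most $b$ does. To make the hypergraph complete, give every missing hyperedge weight $b+1$. □

**Note on the starting problem.** The proof never uses that the sets $e_i$ have two elements, so it can equally start from satisfiability. Given a CNF formula with $b$ variables, let $V$ be the $2b$ literals, and let the sets $e_i$ be the clauses together with the pairs $\{x,\bar x\}$. A set of at most $b$ literals meeting all of these is precisely a satisfying assignment.

**Note on related constructions.** The closest earlier result in shape is due to Ordyniak and Szeider [11, Theorem 7]. They prove hardness when all possible cycles pass through one node, as ours pass through $c_m$, and we do not claim that idea as new. Their instances also have bounded indegree and outdegree, which we do not require of ours.

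Harviainen, Sommer, and Sorge [7] reduce directly from independent set when tails may be large. Cussens et al. [4, Theorem 2] replace large tails by trees of auxiliary nodes with tails of size two. Composing these gives another two-stage route to Theorem 2. Our chain is a relative of those auxiliary trees, but one chain serves the whole graph, and its links also choose the covering vertices. Finally, the idea of viewing a vertex cover as a set from which everything else can be derived is familiar from the work of Lucchesi and Osborn on database keys [10].

## 4 Weights that come from training data

Theorem 2 allows arbitrary weights, while the weights in Theorem 1 are differences of entropies. The two theorems together therefore do not yet show that maximizing likelihood is hard. Dasgupta [5] remarks that Chickering's proof can be adapted to maximum likelihood. Here, we give a self-contained proof with an explicit training set over two letters, which we call 0 and 1.

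**Building the training set.** We use two standard ideas. A parity constraint is invisible on any proper subset of its positions (see [5, Example 2]), and random polynomials give small sample spaces with limited independence [8].

**Lemma 1.** *Fix $k\ge2$, and let $\mathcal T$ be a nonempty family of $(k+1)$-element subsets of $n$ positions. In time polynomial in $n$, one can construct a binary training set such that, for some $\delta>0$ and all hyperedges with $|T|\le k$,*

$$w(T,h)=\begin{cases}1-\delta&\text{if }T\cup\{h\}\in\mathcal T,\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* Let $q$ be the power of two with $n\le q<2n$. Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ and a map $\phi:\mathbb F_q\to\{0,1\}$ that takes each value equally often. Let $R$ list the strings $(\phi(p(\alpha_1)),\dots,\phi(p(\alpha_n)))$ for all $q^{2k+2}$ polynomials $p$ over $\mathbb F_q$ of degree less than $2k+2$. By interpolation, any $2k+2$ or fewer positions are independent and uniform in $R$.

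For $t\in\mathcal T$, let $R_t$ be the half of $R$ that has even parity on $t$. The training set is the concatenation of the lists $R_t$, and it has polynomial size.

Let $|P|\le k+1$ and $P\ne t$. The positions of $P\cup t$ are independent and uniform in $R$, and $t$ has a position outside $P$. So the parity on $t$ is independent of the letters on $P$, and $R_t$ is uniform on $P$. It follows that $H(P)=|P|$ whenever $|P|\le k+1$ and $P\notin\mathcal T$.

If $P\in\mathcal T$, then $X_P$ is a mixture of the uniform distribution on even strings, with weight $1/|\mathcal T|$, and the uniform distribution on all strings. This mixture is not uniform, and it is the same for all $P\in\mathcal T$. Hence $H(P)=k+1-\delta$ for a common $\delta>0$. Subtracting $H(T)=|T|$ from $H(T\cup\{h\})$ gives the result. □

**Choosing the family.** These weights do not distinguish the head of a hyperedge from its tail, so the chain of Section 3 could now be used backwards. To control this, we give each vertex its own chain.

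**Theorem 3.** *For every fixed $k\ge2$, it is NP-hard to find a maximum likelihood topology of order $k$ for an explicitly listed training set, even if the strings use only two letters.*

*Proof.* Let $G$ be a nonempty graph without isolated vertices, and let $\tau$ be the size of its smallest vertex cover. We use a position $z$, a position $e$ for each edge $e$, and a set $Y$ of $k-2$ further positions. For each vertex $v$, with incident edges $e_{v,1},\dots,e_{v,d}$, we add positions $a_{v,1},\dots,a_{v,d}$ and $v'$. We write $v$ for the position $a_{v,d}$, and put $a_{v,0}=z$. The *triples of $v$* are

$$\text{(a) }\{z,v,v'\},\qquad \text{(b) }\{v,v',e_{v,j}\},\qquad \text{(c) }\{a_{v,j-1},e_{v,j},a_{v,j}\},$$

where $1\le j\le d$. Let $\mathcal T$ consist of the sets $t\cup Y$ for all these triples $t$, and apply Lemma 1.

Call a position $h$ a *seed* of a topology if its selected hyperedge $(T,h)$ has $T\cup\{h\}\notin\mathcal T$. With $n$ positions and $s$ seeds, the weight is $n(1-\delta)+s\delta$. By Theorem 1, a maximum likelihood topology therefore has the least possible number of seeds, which we call $\sigma$. We claim that

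$$\tau\le\sigma\le\tau+k-1. \tag{1}$$

For the upper bound, take a smallest cover $C$, and place $z$, $Y$, and $C$ first, with empty tails. Then place, in this order:

1. the positions $v'$ for $v\in C$, using (a);
2. all edges, using (b) at an endpoint in $C$;
3. the positions $a_{v,j}$ not yet placed, in increasing order of $j$, using (c);
4. the remaining positions $v'$, using (a).

Each position in these steps is the last of the indicated triple to be placed. Its tail consists of $Y$ and the other two members of that triple, so it is not a seed.

For the lower bound, fix an edge $e$. Let $F_e$ contain the position $e$ and, for each endpoint $v$, the positions $a_{v,i},\dots,a_{v,d}=v$ and $v'$, where $i$ is given by $e=e_{v,i}$. No member of $\mathcal T$ meets $F_e$ in exactly one position; in the language of coding theory, $F_e$ is a stopping set [6]. To check this, note that $F_e$ avoids $z$, $Y$, and all triples of vertices outside $e$. For an endpoint $v$, the triples (a) and (b) contain both $v$ and $v'$. Its triple (c) avoids $F_e$ if $j<i$, contains $e$ and $a_{v,i}$ if $j=i$, and contains $a_{v,j-1},a_{v,j}\in F_e$ if $j>i$.

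Now order the positions of any topology so that tails precede heads. The first position $h$ of $F_e$ has a tail $T$ disjoint from $F_e$. Thus $T\cup\{h\}$ meets $F_e$ exactly once, and $h$ is a seed.

Assign the positions $v'$ and $a_{v,j}$, $j\ge1$, to the vertex $v$, and assign each edge position to one of its endpoints. Every position of $F_e$ is then assigned to an endpoint of $e$. The vertices that receive a seed therefore form a vertex cover, which proves (1).

Finally, apply the construction to $k$ disjoint copies of $G$. Then (1) reads $k\tau\le\sigma\le k\tau+k-1$. Counting the seeds of a maximum likelihood topology thus gives $\tau=\lfloor\sigma/k\rfloor$. □

## 5 Conclusions

We have shown that the hardness of minimum spanning directed hypertrees of order two follows from vertex cover in one step. A chain checks the edges in turn, and each vertex it uses must either be paid for or close a cycle. No degree reduction or feedback arc set problem is needed. A second construction gives hardness for the entropy weights of binary training sets, and hence of DNA training sets, at every fixed order $k\ge2$.

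**Future work.** The training sets of Section 4 are artificial, and their dependencies become weaker as the signal grows. Our results concern exact optimization, so they do not conflict with the good performance of the greedy heuristic reported in [1]. It would be useful to identify a property of biological signals that explains this performance.
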